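# Sharp Bounds for the Adjustment Factor and the Curvature of Relational Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational model is a log-linear model with a 0-1 model matrix. Without the overall effect, such a model for probabilities is a curved exponential family, and its MLE multiplies the observed subset sums by an adjustment factor. The paper determines how far this factor can be from 1, over all relational models and all observed distributions for which the MLE exists. The least number of cells on which a given value $\gamma>1$ can occur is found to within one cell, and exactly when $\gamma$ is large. It is 111 for $\gamma=2$ and grows as $((e+o(1))\gamma\log\gamma)^{\gamma}$. The smallest adjustment factor on $n$ cells is found exactly. Corresponding results are obtained for the total of the unnormalized limit of iterative scaling. The largest squared statistical curvature on at most $n$ cells is $(x_n-1)/4+o(1)$, where $x_n^{x_n}=n$. For independence of features on a sample space closed under taking non-empty subsets, the adjustment factor and the curvature have sharp upper bounds that do not depend on the size of the table.

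## Introduction

A relational model (Klimova, Rudas and Dobra, 2012) for the probabilities of $n$ cells has the form
$$\log \boldsymbol p=\mathbf A'\boldsymbol\beta, \tag{1}$$
where the rows of $\mathbf A$ are the indicators of $J$ subsets of cells. The model is said to have the overall effect if the vector $\boldsymbol 1$ is in the row space of $\mathbf A$. Models without it arise when every recorded object has at least one of the features of interest. The standard example is the independence model of Aitchison and Silvey (1960).

Three quantities show that the overall effect is missing. The MLE $\hat{\boldsymbol p}$ and the observed distribution $\boldsymbol q$ satisfy $\mathbf A\hat{\boldsymbol p}=\hat\gamma\mathbf A\boldsymbol q$, with an *adjustment factor* $\hat\gamma$ that need not be 1. Iterative scaling that ignores this factor leads to a vector whose *total* $\tau$ need not be 1. Finally, the model has a positive *statistical curvature* $\kappa$ in the sense of Efron (1975). The subsets may be chosen freely, so it is natural to ask how large these departures can be made.

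Klimova and Rudas (2015) gave a histogram of the totals for one model on seven cells. They also proposed the G-IPF algorithm, which searches for $\hat\gamma$ between two bounds computed from the data. In the worst case, those bounds give $1/(n-1)\le\hat\gamma\le n-1$. Forcina (2017) studied the geometry of a fixed model and derived the asymptotic variance of $\hat\gamma$, and Klimova and Rudas (2017) compared models with and without the overall effect. The extreme values of $\hat\gamma$, $\tau$ and $\kappa$ over the class of relational models do not seem to have been investigated.

Section 1 collects the necessary facts. In Section 2, it is shown that the 0-1 structure limits the exponents in the generalized odds ratios of a model. This leads to a lower bound on the number of cells, and models that attain the bound are constructed.

The first main result, in Section 3, gives to within one cell the size of the smallest table on which a prescribed $\hat\gamma>1$ or $\tau<1$ can occur. Whatever the subsets and the data, $\hat\gamma<2$ on tables with at most 110 cells and $\hat\gamma<3$ on tables with at most 13827 cells, and neither number can be increased. The worst-case upper bound $n-1$ is thus replaced by $(1+o(1))\log n/\log\log n$. The opposite extremes are found exactly. They are of a different order: $\hat\gamma$ can be about $1/n$, and $\tau$ can be about $n$.

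The second main result, in Section 4, determines the largest squared curvature up to an additive $o(1)$. It also yields a convergence rate for a version of G-IPF without bisection. Section 5 deals with models of independence. The extreme values are summarized in Table 1.

**Table 1.** Extreme values over models and data. Here $x_n^{x_n}=n$.

| Class of models | $\sup\hat\gamma$ | $\inf\tau$ | $\sup\kappa^2$ |
|---|---|---|---|
| Relational, at most $n$ cells | $\sim\dfrac{\log n}{\log\log n}$ | $\sim\dfrac{2\log\log n}{\log n}$ | $\dfrac{x_n-1}{4}+o(1)$ |
| Independence of at most $J$ features, any sample space | $\sim\dfrac{J}{\log_2J}$ | $\sim\dfrac{2\log_2J}{J}$ | $\sim\dfrac{J}{4\log_2J}$ |
| Independence, sample space closed under non-empty subsets | $2\log2$ | $0.763\ldots$ | $\dfrac{1-\log2}{2\log2}$ |

## 1 Preliminaries

Let $\mathcal I$ be a table with $n$ cells, and let $\mathbf A$ be a 0-1 matrix with rows $A_1,\dots,A_J$ and no zero column. Its row space is denoted by $R(\mathbf A)$. The sum of the entries of a vector $\boldsymbol x$ is written $\boldsymbol 1\boldsymbol x$, and their sum over a set $P$ of cells is written $x(P)$. The multiplicative family of $\mathbf A$ is
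$$\mathcal M(\mathbf A)=\{\boldsymbol\delta>\boldsymbol 0:\ \log\boldsymbol\delta\in R(\mathbf A)\},$$
and model (1) consists of its members with total 1. Deleting redundant rows changes neither, so $\mathbf A$ is taken to have full row rank whenever a matrix is inverted.

The MLE for a probability vector $\boldsymbol q$ exists if and only if some positive vector has the subset sums $\mathbf A\boldsymbol q$ (Klimova and Rudas, 2016, Theorem 2.2). In the sequel, an *observed distribution* is any probability vector with this property. It may contain zeros.

For every $\gamma>0$, there is then a unique $\boldsymbol\delta_\gamma\in\mathcal M(\mathbf A)$ with
$$\mathbf A\boldsymbol\delta_\gamma=\gamma\mathbf A\boldsymbol q, \tag{2}$$
and it is the limit of the IPF($\gamma$) algorithm (Klimova and Rudas, 2015, Theorem 3.2). Write $s(\gamma)=\boldsymbol 1\boldsymbol\delta_\gamma$. The adjustment factor is the solution of $s(\hat\gamma)=1$, and the MLE is $\boldsymbol\delta_{\hat\gamma}$. The total obtained without adjustment is $\tau=s(1)$.

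A pair $(\gamma,s)$ is said to *occur* in a model if $s(\gamma)=s$ for some observed distribution. The possible adjustment factors correspond to the pairs $(\gamma,1)$ that occur, and the possible totals to the pairs $(1,s)$.

For $\boldsymbol\delta\in\mathcal M(\mathbf A)$ with total $s$, put $\boldsymbol\pi=\boldsymbol\delta/s$ and define
$$\rho=\min_{\boldsymbol g\in R(\mathbf A)}\sum_i\pi_i(1-g_i)^2,\qquad \kappa^2(\boldsymbol\delta)=\frac{\rho}{1-\rho}. \tag{3}$$
Thus $\kappa=0$ exactly when the overall effect is present. Let $\boldsymbol\mu=\mathbf A\boldsymbol\pi$, $\mathbf M=\mathbf A\,\mathrm{diag}(\boldsymbol\pi)\mathbf A'$ and $\boldsymbol\Sigma=\mathbf M-\boldsymbol\mu\boldsymbol\mu'$.

**Lemma 1.1.** *In a model without the overall effect,*
$$\rho=\max_{\boldsymbol 0\ne\boldsymbol z\in Ker(\mathbf A)}\frac{(\boldsymbol 1\boldsymbol z)^2}{\sum_i z_i^2/\pi_i},\qquad \kappa^2=\frac1{\boldsymbol\mu'\boldsymbol\Sigma^{-1}\boldsymbol\mu},\qquad \frac{d\log s(\gamma)}{d\log\gamma}=\frac1{1+\kappa^2(\boldsymbol\delta_\gamma)}. \tag{4}$$

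*Proof.* In $L^2(\boldsymbol\pi)$, the orthogonal complement of $R(\mathbf A)$ consists of the vectors $(z_i/\pi_i)$ with $\boldsymbol z\in Ker(\mathbf A)$. The squared length of the projection of $\boldsymbol 1$ on this complement is $\rho$, which gives the first formula.

The projection of $\boldsymbol 1$ on $R(\mathbf A)$ has squared length $1-\rho=\boldsymbol\mu'\mathbf M^{-1}\boldsymbol\mu>0$. The matrix $\boldsymbol\Sigma$ is non-singular, because $R(\mathbf A)$ contains no non-zero constant vector. With $a=\boldsymbol\mu'\boldsymbol\Sigma^{-1}\boldsymbol\mu$, one has $\boldsymbol\mu'\mathbf M^{-1}\boldsymbol\mu=a/(1+a)$, and the second formula follows.

Finally, write $\log\boldsymbol\delta_\gamma=\mathbf A'\boldsymbol\beta$. By the implicit function theorem, (2) may be differentiated with respect to $\log\gamma$. This gives $\mathbf M\dot{\boldsymbol\beta}=\boldsymbol\mu$, and hence $\dot s/s=\boldsymbol\mu'\dot{\boldsymbol\beta}=1-\rho$. ∎

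When $s=1$, the quantity $\kappa$ is the statistical curvature of the model. To see this, let $\boldsymbol X$ be the column of $\mathbf A$ that belongs to a random cell. Along a smooth curve in the model, the normalization implies $\boldsymbol\mu'\dot{\boldsymbol\beta}=0$ and $\boldsymbol\mu'\ddot{\boldsymbol\beta}=-I$, where $I=\dot{\boldsymbol\beta}'\boldsymbol\Sigma\dot{\boldsymbol\beta}$ is the Fisher information. The scores of the model are the variables $\boldsymbol u'\boldsymbol X$ with $\boldsymbol\mu'\boldsymbol u=0$. After regression on them, the second derivative $\ddot{\boldsymbol\beta}'\boldsymbol X$ of the log-likelihood has residual variance $(\boldsymbol\mu'\ddot{\boldsymbol\beta})^2/a=\kappa^2I^2$.

For a one-dimensional model, this is the definition of Efron (1975). In higher dimensions, it shows that the curvature equals $\kappa$ in every direction. By (4) and Forcina (2017, Section 4), $\kappa^2$ is also the asymptotic variance of $\sqrt N(\hat\gamma-1)$ in samples of size $N$ from the model.

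## 2 Which odds ratios can a relational model have?

A real vector $\boldsymbol z\in Ker(\mathbf A)$ will be called *normalized* if $\boldsymbol 1\boldsymbol z>0$ and its negative entries sum to $-1$. Since $\mathbf A$ has no zero column, every non-zero kernel vector has entries of both signs. Every kernel vector with a positive total is therefore a positive multiple of a normalized one.

Denote the positive entries of a normalized vector by $c_i$, $i\in P$, and the negative entries by $-d_i$, $i\in Q$. Its *degree* is $C=\sum_Pc_i>1$. Each $\boldsymbol\delta\in\mathcal M(\mathbf A)$ satisfies the non-homogeneous odds ratio constraint
$$\prod_{i\in P}\delta_i^{c_i}=\prod_{i\in Q}\delta_i^{d_i}. \tag{5}$$
The bounds of Sections 3 and 4 use the 0-1 structure only through the following fact.

**Lemma 2.1.** *In a normalized vector, $c_i\le1$ for every $i\in P$.*

*Proof.* Some row $A_j$ has a 1 in cell $i$, and $0=A_j\boldsymbol z\ge c_i-\sum_{l\in Q}d_l=c_i-1$. ∎

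For $C>1$, write $f=C-\lceil C\rceil+1\in(0,1]$, so that $f=1$ when $C$ is an integer. For $0<w<1$ and $s>0$, define
$$K(C,w,s)=\frac{w\,s^{1-C}}{f^{f}}\Big(\frac{C}{1-w}\Big)^{C},\qquad H(C,w)=\frac{(C-1)^2w(1-w)}{(1+(C-1)w)^2}.$$
The next lemma shows that the right hand side of (5) can carry appreciable probability only if it involves many cells.

**Lemma 2.2.** *Let $\boldsymbol z$ be normalized, let $\boldsymbol\delta\in\mathcal M(\mathbf A)$ have total $s$, and let $\boldsymbol\pi=\boldsymbol\delta/s$. Suppose that $w>0$ and $\sum_Qd_i^2/\pi_i\le1/w$. Then $0<\pi(P)\le1-w$, and*
$$n\ge\lceil C\rceil+K(C,w,s).$$

*Proof.* By the Cauchy–Schwarz inequality, $1\le\pi(Q)\sum_Qd_i^2/\pi_i$. Hence $\pi(Q)\ge w$ and $\pi(P)\le1-w$.

The weighted inequality of arithmetic and geometric means gives
$$\prod_Q(d_i/\pi_i)^{d_i}\le\sum_Qd_i^2/\pi_i\le\frac1w,\qquad \prod_P(\pi_i/c_i)^{c_i}\le\Big(\frac{\pi(P)}C\Big)^C\le\Big(\frac{1-w}C\Big)^C.$$
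Since the $d_i$ sum to 1, $\prod_Qd_i^{d_i}\ge1/|Q|$.

By Lemma 2.1, $(c_i)$ lies in the polytope $\{\boldsymbol c\in[0,1]^P:\boldsymbol 1\boldsymbol c=C\}$. Each vertex of this polytope has $\lceil C\rceil-1$ entries equal to 1, one further entry equal to $f$, and zeros elsewhere. The function $\sum c_i\log c_i$ is convex, so $\prod_Pc_i^{c_i}\le f^f$. Together with (5), these inequalities yield
$$\frac w{|Q|}\le\prod_Q\pi_i^{d_i}=s^{C-1}\prod_P\pi_i^{c_i}\le s^{C-1}f^f\Big(\frac{1-w}C\Big)^C.$$
Thus $|Q|\ge K(C,w,s)$. Also $|P|\ge\lceil C\rceil$, again by Lemma 2.1. ∎

The conditions for equality suggest the following models. Let $C>1$, let $k$ be a positive integer such that $kC$ is an integer, and put $m=\lceil C\rceil$. The *sunflower model* $\mathcal S(C,k)$ has $m$ cells called petals and $k$ cyclically ordered cells called the core. It is generated by two kinds of subsets:

- for each $j<m$, petal $j$ together with the whole core;
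- for each of the $k$ starting points, petal $m$ together with $fk$ consecutive cells of the core.

When $C$ is an integer, the subsets of the second kind coincide, and the generating class is a sunflower in the usual combinatorial sense.

**Lemma 2.3.** *Suppose that $kC$ is an integer and $k\ge K(C,w,s)$. Then, in $\mathcal S(C,k)$:*

(i) *the pair $(\gamma,s)$ with $\gamma=s(1+(C-1)w)$ occurs;*

(ii) *some $\boldsymbol\delta\in\mathcal M(\mathbf A)$ with total $s$ has $\kappa^2(\boldsymbol\delta)\ge H(C,w')$, where $1\le w'/w\le k/K(C,w,s)$.*

*Proof.* Let $\boldsymbol z$ have the entries $(c_i)=(1,\dots,1,f)$ on the petals and $-1/k$ on the core. It sums to zero on every generating subset, so it is a normalized vector of degree $C$.

Give the multiplicative parameter $\theta$ to each subset of the first kind, and $(f\theta)^{1/k}$ to each of the $k$ subsets of the second kind. The resulting $\boldsymbol\delta$ equals $c_i\theta$ on the petals and $f^f\theta^C$ on the core. Choose $\theta$ so that the total is $s$, and let $w'$ be the share of the core in this total. Then $C\theta=s(1-w')$ and $kf^f\theta^C=sw'$, which means that $K(C,w',s)=k$. Both $K$ and $K/w$ increase with $w$, so $1\le w'/w\le k/K(C,w,s)$.

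(i) The vector $\boldsymbol q=(\boldsymbol\delta+sw\boldsymbol z)/\gamma$ is non-negative, because $w\le w'$. It has total 1, and $\mathbf A\boldsymbol\delta=\gamma\mathbf A\boldsymbol q$.

(ii) Here $\sum z_i^2/\pi_i=C^2/(1-w')+1/w'$. The claim follows from (4) and the identity
$$\frac{(C-1)^2}{C^2/(1-w)+1/w}=\frac{H(C,w)}{1+H(C,w)}, \tag{6}$$
applied at $w'$. ∎

## 3 The range of the adjustment factor

Large adjustment factors and small totals can be treated together. Let
$$0<s\le1\le\gamma,\qquad r=\gamma/s>1, \tag{7}$$
and let $n^*(\gamma,s)$ be the least number of cells of a relational model in which $(\gamma,s)$ occurs. For $C>r$, put
$$K(C)=K\Big(C,\frac{r-1}{C-1},s\Big),\qquad \nu(\gamma,s)=\min_{C>r}\big\{\lceil C\rceil+K(C)\big\}.$$
The minimum exists, because the expression in braces is lower semicontinuous and tends to infinity at both ends of the range.

One has $\log K(C)=G(C)-f\log f$, where
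$$G(C)=\log(r-1)+(1-C)\log s+C\log C+(C-1)\log(C-1)-C\log(C-r).$$
With $y=r/(C-r)$, differentiation gives
$$G'(C)=1-y+\log\frac{(C-1)(1+y)}{s},\qquad G''(C)=\frac1{C-1}+\frac{y^2}C. \tag{8}$$
In particular, $G$ is convex and $G''$ is decreasing.

**Theorem 3.1.** *Under (7),*
$$\lceil\nu(\gamma,s)\rceil\le n^*(\gamma,s)\le\lceil\nu(\gamma,s)\rceil+1.$$
*The first inequality is an equality if the minimum defining $\nu$ is attained at an integer. This is the case whenever $r$ exceeds an absolute constant.*

*Proof.* Suppose that $(\gamma,s)$ occurs in a model with $n$ cells. The kernel vector $\gamma\boldsymbol q-\boldsymbol\delta_\gamma$ has a positive total, so it equals $sw\boldsymbol z$ for some $w>0$ and some normalized $\boldsymbol z$. Comparing the totals gives $w=(r-1)/(C-1)$. Since $\boldsymbol q\ge\boldsymbol 0$, one has $\pi_i\ge wd_i$ on $Q$, and therefore $\sum_Qd_i^2/\pi_i\le1/w$. By Lemma 2.2, $w<1$, that is, $C>r$, and $n\ge\lceil C\rceil+K(C)\ge\nu$.

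For the converse, let $C_0$ be a minimizer, and put $K_0=K(C_0)$. If $C_0$ is an integer, then by Lemma 2.3 the pair occurs in $\mathcal S(C_0,\lceil K_0\rceil)$, which has $\lceil\nu\rceil$ cells. Assume from now on that $C_0$ is not an integer.

It is shown first that $C_0>2$. Let $r<C<2$, and put $g=r-1$, so that $0<g<f=C-1<1$. Then
$$K(C)=g\,s^{-f}(1+1/f)^{1+f}(1-g/f)^{-(1+f)}.$$
The factor $(1+1/f)^{1+f}$ decreases in $f$, so it exceeds 4. By Bernoulli's inequality, $1-g/f\le(1-g)^{1/f}$, so the last factor is at least $(1-g)^{-2}(1-g)^{-(1-f)}$. Further, $s\ge1/r\ge1-g$ gives $s^{-f}\ge s^{-1}(1-g)^{1-f}$. Hence $K(C)>4g/(s(1-g)^2)=K(2)$, and $C$ is not a minimizer.

For $C\ge2$ and $w=(r-1)/(C-1)$, one has $y\le(1+w)/(1-w)$ and $K(C)\ge4w/(1-w)^2$. By (8),
$$G''(C)\le1+\frac12\Big(1+\frac{4w}{(1-w)^2}\Big)\le\frac{3+K(C)}2.$$
Let $k=\lceil K_0\rceil+1$, and let $C_1$ be the least multiple of $1/k$ that is not below $C_0$. Then $\lceil C_1\rceil=\lceil C_0\rceil$. The first derivative of $\log K$ vanishes at $C_0$. On $[C_0,C_1]$, its second derivative $G''-1/f$ is at most $G''(C_0)\le2k$. By Taylor's formula,
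$$K(C_1)\le K_0e^{1/k}\le(k-1)e^{1/k}\le k.$$
By Lemma 2.3, the pair occurs in $\mathcal S(C_1,k)$, which has $\lceil\nu\rceil+1$ cells.

It remains to bound $r$ when $C_0$ is not an integer. Assume that $r\ge3$. At $C_0$, the conditions for a local minimum read $f=e^{G'-1}$ and $fG''\ge1$. The second condition gives $1\le G''\le1/2+y^2/C_0$, so $C_0\le2y^2$. Since $1/s\le r<C_0$, the two conditions and (8) imply
$$1\le fG''\le C_0^2(1+y)e^{-y}(1+y^2)\le4y^4(1+y)(1+y^2)e^{-y}.$$
Therefore $y$ is bounded by an absolute constant, and so is $r<C_0\le2y^2$. ∎

Non-integer degrees cannot be left out. For $(\gamma,s)=(1,1/2)$, one has $G'(3)=\log12-1>1$. Then $K(C)\ge K(3)$ for $C\ge3$, while the left derivative of $K$ at 3 is positive. The minimizer thus lies strictly between 2 and 3.

The next two statements evaluate the formula of Theorem 3.1.

**Corollary 3.2.** *The least number of cells on which $\hat\gamma\ge2$ is possible is $111$. For $\hat\gamma\ge3$, it is $13828$.*

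*Proof.* The vectors on the segment from $\hat{\boldsymbol p}$ to $\hat\gamma\boldsymbol q$ are non-negative and have the same subset sums. Hence every value between 1 and $\hat\gamma$ is also an adjustment factor of the model. It is therefore enough to find $n^*(\gamma,1)$ for $\gamma=2,3$.

Put $m=\gamma+1$. In the two cases, $K(m)$ equals $108$ and $13824$, and $G'(m)$ equals $\log6-1$ and $\log12-2$. In both, $0<G'(m)<4/5$ and $G''(m)\ge11/6$.

By convexity of $G$, $K(C)\ge K(m)$ for $C\ge m$. For $C=m-t$ with $0<t<1$, one has $-f\log f\ge f(1-f)=t(1-t)$, and so
$$\log K(C)-\log K(m)\ge-\tfrac45t+\tfrac{11}{12}t^2+t(1-t)>0.$$
Since $\lceil C\rceil\ge m$ for all $C>\gamma$, the minimum is attained at the integer $m$, and $n^*=m+K(m)$. ∎

The first value is attained in $\mathcal S(3,108)$, with one observation in each petal. The MLE gives probability $1/6$ to each petal and $1/216$ to each core cell. Each observed subset sum is $1/3$, and each fitted one is $2/3$.

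**Corollary 3.3.** *Assume (7), and put $L=\log(r/s)$. Then $n^*(\gamma,s)>(erL/s)^{r-1}$ for $r\ge2$, and*
$$n^*(\gamma,s)=\big((e+o(1))\,rL/s\big)^{r}\qquad\text{as } r\to\infty.$$
*In particular, $n^*(\gamma,1)=((e+o(1))\gamma\log\gamma)^\gamma$. Over the relational models with at most $n$ cells and all observed distributions,*
$$\sup\hat\gamma\sim\frac{\log n}{\log\log n},\qquad\inf\tau\sim\frac{2\log\log n}{\log n}.$$

*Proof.* Put $w=(r-1)/(C-1)$ and $\epsilon=1-w$. Then
$$G(C)=\log\frac{wC}{\epsilon}+(C-1)\log\frac C{s\epsilon}.$$
For $r\ge2$, the first term is positive. Since $C>r$ and $C-1\ge(r-1)(1+\epsilon)$,
$$G(C)>(r-1)\big(L+\epsilon L-\log\epsilon\big)\ge(r-1)(L+1+\log L).$$
As $K\ge e^G$, this proves the lower bound.

By (7), $\log r\le L\le2\log r$. For the integer $C=\lceil r(1+1/L)\rceil$, one therefore has $\epsilon\sim1/L$, and
$$\log K(C)\le C\log\frac C{s\epsilon}=r\big(L+\log L+1+o(1)\big).$$
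This matches the lower bound, because $L=o(r)$. The last two formulas follow by inverting $\log n^*(\gamma,1)\sim\gamma\log\gamma$ and $\log n^*(1,1/r)\sim2r\log r$. ∎

In the opposite direction, the same type of model is extremal for every $n$.

**Theorem 3.4.** *Let $n\ge3$ and $m=n-1$. Let $\theta$ and $u$ be the positive roots of $m\theta+\theta^m=1$ and $u+u^m=1$. In every relational model with at most $n$ cells, and for every observed distribution,*
$$\hat\gamma\ge\theta+\theta^m,\qquad\tau\le mu+u^m.$$
*Both bounds are attained in $\mathcal S(m,1)$ when $\boldsymbol q$ is concentrated on the core. They are asymptotic to $1/n$ and $n$, respectively.*

*Proof.* For $0<\gamma\le1$, let $u_\gamma>0$ solve $u_\gamma+u_\gamma^m=\gamma$. It will be shown that
$$s(\gamma)\le\gamma+(m-1)u_\gamma=mu_\gamma+u_\gamma^m. \tag{9}$$
One may assume that $s(\gamma)>\gamma$. Write $\boldsymbol\delta=\boldsymbol\delta_\gamma$ and $\boldsymbol\delta-\gamma\boldsymbol q=v\boldsymbol z$, with $v>0$ and $\boldsymbol z$ normalized. Then $\delta_i\ge vc_i$ on $P$, and $v+\delta(Q)=\gamma q(Q)\le\gamma$.

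By Lemma 2.1, $C\le|P|\le m$, so $t=vC/m$ satisfies $t\le v\le1$. By (5) and Jensen's inequality,
$$\delta(Q)\ge\prod_Q\delta_i^{d_i}\ge v^C\prod_Pc_i^{c_i}\ge t^C\ge t^m.$$
Hence $t+t^m\le\gamma$, that is, $t\le u_\gamma$. Now $s(\gamma)-\gamma=vC-v\le(m-1)t$, which proves (9).

The bound for $\tau$ is (9) with $\gamma=1$. If $\hat\gamma\le1$, then (9) with $\gamma=\hat\gamma$ gives $u_{\hat\gamma}\ge\theta$, which is the bound for $\hat\gamma$. If $\hat\gamma>1$, that bound is trivial.

In $\mathcal S(m,1)$, with $\boldsymbol q$ concentrated on the core, $\boldsymbol\delta_\gamma$ equals $u_\gamma$ on the petals and $u_\gamma^m$ on the core, so (9) is an equality. Finally, $m\theta\to1$ and $u\to1$ as $m\to\infty$. ∎

Thus, of the two worst-case bounds $1/(n-1)$ and $n-1$ implied by Klimova and Rudas (2015, Lemma 3.5), only the lower one is of the correct order.

## 4 How curved can a relational model be?

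For $n\ge3$, let $x_n$ be the root of $x^x=n$. Then $x_n>3/2$ and $x_n\sim\log n/\log\log n$.

**Theorem 4.1.** *In a relational model with at most $n$ cells, every $\boldsymbol\delta\in\mathcal M(\mathbf A)$ with total at most 1 satisfies*
$$\kappa^2(\boldsymbol\delta)<x_n/4.$$
*The supremum of $\kappa^2$ over all such models, and all probability distributions in them, is $(x_n-1)/4+o(1)$ as $n\to\infty$.*

*Proof.* Write $x=x_n$, and assume that the overall effect is absent. Let $\boldsymbol z$ be a normalized vector that attains the maximum in (4), and define $w$ by $1/w=\sum_Qd_i^2/\pi_i$. By Lemma 2.2 and the Cauchy–Schwarz inequality, $\sum_Pc_i^2/\pi_i\ge C^2/(1-w)$. Hence $\kappa^2\le H(C,w)$, by (6).

Since $s\le1$, Lemma 2.2 also gives $w\le nC^{-C}$. The denominator of $H$ is at least $4Cw(1-w)$, as in the Kantorovich inequality, and it is also at least 1. Therefore
$$\kappa^2\le\frac{(C-1)^2}{4C}\qquad\text{and}\qquad\kappa^2\le x^x(C-1)^2C^{-C}. \tag{10}$$

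Suppose that $\kappa^2\ge x/4$. The first bound gives $C\ge x+2-1/C$, so $C>2$, and then $C>x+3/2>3$. The function $(C-1)^2C^{-C}$ decreases for $C\ge3$. Using $(x+1/2)^2\le x(x+3/2)$ and $x>3/2$, the second bound gives
$$\kappa^2\le\Big(1+\frac3{2x}\Big)^{-x}\frac{(x+1/2)^2}{(x+3/2)^{3/2}}\le\frac{x}{2^{3/2}\sqrt3}<\frac x4.$$
This contradiction proves the first claim.

Fix $\eta\in(0,1)$. If $C\le x+1+\eta$, the first bound in (10) is at most $(x-1+\eta+1/x)/4$. Otherwise, the second bound is at most $x^{x+2-C}\le x^{1-\eta}$. Hence the supremum is at most $(x-1)/4+o(1)$.

For the lower bound, fix a positive integer $D$, and let $C$ be a multiple of $1/D$ in $[x+1-2/D,\ x+1-1/D]$. For $w=1/(C+1)$,
$$H(C,w)=\frac{(C-1)^2}{4C},\qquad K_0:=K(C,w,1)=f^{-f}(C+1)^{C-1}\le2(x+2)^{x-1/D}=o(n).$$
Let $k$ be the least multiple of $D$ that is not below $K_0$. For large $n$, the model $\mathcal S(C,k)$ has at most $n$ cells. By Lemma 2.3, it contains a distribution with $\kappa^2\ge H(C,w')$, where $1\le w'/w\le1+D/K_0$. Since $C/K_0\to0$,
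$$\kappa^2\ge\frac{(C-1)^2}{4C}\big(1-O(D/K_0)\big)\ge\frac{x-1}4-\frac1{2D}-o(1).$$
As $D$ is arbitrary, the proof is complete. ∎

For example, $\kappa^2<1$ on every table with at most 256 cells, and $\kappa^2<5/2$ on every table with at most $10^{10}$ cells. The same numbers bound the asymptotic variance of $\sqrt N(\hat\gamma-1)$.

Neither $\kappa$ nor $\hat\gamma$ can be bounded in this way if $\mathbf A$ may have arbitrary non-negative integer entries. Take three cells and the rows $(1,k,0)$ and $(0,0,1)$. As $p_3\to0$, the probability $p_2$ tends to the root $w$ of $w=(1-w)^k$, and $\kappa^2\to H(k,w)$. The data with $q_2=0$ that have this MLE give $\hat\gamma\to1+(k-1)w$. As $k\to\infty$, one has $w\to0$ and $kw\to\infty$, so both limits tend to infinity.

By Lemma 1.1, the curvature controls the slope of the function whose root G-IPF has to find. A single run of IPF($\gamma$) with total at most 1 therefore locates the adjustment factor from both sides.

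**Corollary 4.2.** *In a relational model with at most $n$ cells, if $s(\gamma)\le1$, then*
$$\frac\gamma{s(\gamma)}\le\hat\gamma\le\frac\gamma{s(\gamma)^{1+x_n/4}}.$$
*The sequence defined by $\gamma_0=(\boldsymbol 1\mathbf A\boldsymbol q)^{-1}$ and $\gamma_{t+1}=\gamma_t/s(\gamma_t)$ is non-decreasing and satisfies*
$$0\le\log\frac{\hat\gamma}{\gamma_{t+1}}\le\frac{x_n}{x_n+4}\,\log\frac{\hat\gamma}{\gamma_t}.$$

*Proof.* With the overall effect, $s(\gamma)=\gamma$ and the claims are immediate. Otherwise, $s$ is increasing by Lemma 1.1, so $s\le1$ on $[\gamma,\hat\gamma]$. On this interval, Theorem 4.1 shows that the derivative of $\log s$ with respect to $\log\gamma$ lies between $4/(x_n+4)$ and 1. Integration gives the first claim.

Since $\mathbf A$ has no zero column, $s(\gamma_0)\le\boldsymbol 1\mathbf A\boldsymbol\delta_{\gamma_0}=1$. The second claim follows from the first by induction. ∎

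## 5 Independence of features

Let each cell be a distinct non-empty subset of $\{1,\dots,J\}$, interpreted as a combination of features. Let the $j$-th generating subset consist of the cells that contain feature $j$, so that $\delta_i=\prod_{j\in i}\theta_j$. This is the *independence model* on the sample space $\mathcal I$. When all $2^J-1$ combinations are present, it is the model of Aitchison and Silvey (1960).

The core cells of a sunflower of integer degree cannot be told apart by their features. The next theorem shows that the growth rates found above do not depend on this.

**Theorem 5.1.** *Over the independence models with at most $J$ features, on arbitrary sample spaces, as $J\to\infty$,*
$$\sup\hat\gamma\sim\frac J{\log_2J},\qquad\inf\tau\sim\frac{2\log_2J}J,\qquad\sup\kappa^2\sim\frac J{4\log_2J}.$$

*Proof.* Since $n<2^J$, Corollary 3.3 and Theorem 4.1 give the upper bounds for $\hat\gamma$ and $\kappa^2$ and the lower bound for $\tau$.

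For the converse, let $C$ be an integer with $2\le C=o(J)$, and put $b=\lfloor J/(2C)\rfloor$. Divide $2Cb\sim J$ of the features into $2C$ blocks of size $b$. Take as cells the blocks, together with $k$ sets of $Cb$ of these features, chosen in complementary pairs. Here $k$ can be any positive even number up to $\binom{2Cb}{Cb}=2^{(1-o(1))J}$.

The vector with entries $1/2$ on the blocks and $-1/k$ on the other cells is normalized and has degree $C$. With equal parameters for all features, $\boldsymbol\delta$ takes a value $\theta$ on the blocks and $\theta^C$ on the other cells. If its total is $s$ and the other cells have the share $w'$, then $k=2^CK(C,w',s)$. The proof of Lemma 2.3 now applies without change, with $2^CK$ in place of $K$. In each case below, let $k$ be the least even number that is not below $2^CK(C,w,s)$.

Fix $\eta\in(0,1)$, and take $C=\lfloor(1-\eta)J/\log_2J\rfloor$ and $s=1$. For $w=1-\eta$ and for $w=1/(C+1)$, one has $\log_2k\sim C\log_2C\sim(1-\eta)J$, so the model exists for large $J$. The first choice gives $\hat\gamma\sim(1-\eta)C$, and the second gives $\kappa^2\ge(1-o(1))C/4$.

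Finally, take $C=\lfloor(1-\eta)J/(2\log_2J)\rfloor$, $w=1-\eta$ and $1/s=1+(C-1)w$. Then $\log_2k\sim2C\log_2C\sim(1-\eta)J$, and the pair $(1,s)$ occurs. Letting $\eta\to0$ completes the proof. ∎

In these examples, some combinations of features are possible although their parts are not. Call $\mathcal I$ *hereditary* if every non-empty subset of a cell is also a cell. This holds for the complete table, and whenever the only structural restrictions are that certain features cannot appear together. The bounds then become absolute constants.

**Theorem 5.2.** *In an independence model on a hereditary sample space, every pair $(\gamma,s)$ that occurs satisfies $\gamma\le(1+s)\log(1+s)$. In particular,*
$$\hat\gamma\le2\log2,\qquad\tau\ge\tau_0=0.763\ldots,$$
*where $(1+\tau_0)\log(1+\tau_0)=1$. At every probability distribution in the model,*
$$\kappa^2\le\frac{1-\log2}{2\log2}=0.221\ldots.$$
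*All three constants are approached by the complete tables as $J\to\infty$.*

*Proof.* Let $F_h$ be the sum of $\delta_i$ over the cells with $h$ features. Represent the features by disjoint intervals of lengths $\theta_j$. Let $E_h\subset\mathbb R^h$ consist of the points whose coordinates lie in $h$ different intervals that together form a cell. The volume of $E_h$ is $h!F_h$. By heredity, each of its $h$ projections on the coordinate hyperplanes lies in $E_{h-1}$.

The inequality of Loomis and Whitney (1949) bounds $\mathrm{vol}(E_h)^{h-1}$ by the product of the volumes of these projections. Hence $(h!F_h)^{1/h}$ is non-increasing in $h$, which is a familiar weighted form of the Kruskal–Katona bound.

For any $t\ge0$, the differences $F_h-t^h/h!$ are therefore first non-negative and then non-positive. Suppose that they sum to zero over $h\ge h_0$, and that $\phi$ is non-decreasing on this range. Subtracting from $\phi$ its value at the change of sign shows that
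$$\sum_{h\ge h_0}\phi(h)F_h\le\sum_{h\ge h_0}\phi(h)\frac{t^h}{h!}. \tag{11}$$
With $h_0=1$, $t=\log(1+s)$ and $\phi(h)=h$, this gives
$$\gamma\le\gamma\boldsymbol 1\mathbf A\boldsymbol q=\sum_hhF_h\le te^t=(1+s)\log(1+s).$$

For the curvature, let $s=1$, $\ell=\log2$ and $\phi(h)=(1+\ell-h)^2$. Taking $g_i=|i|/(1+\ell)$ in (3) gives
$$(1+\ell)^2\rho\le\sum_h\phi(h)F_h=\ell^2+\sum_{h\ge2}(\phi(h)-\ell^2)F_h.$$
From $1=\sum_hF_h\le e^{F_1}-1$, one obtains $F_1\ge\ell$. The number $t\ge0$ defined by $\sum_{h\ge2}t^h/h!=1-F_1$ is therefore at most $\ell$. By (11) with $h_0=2$, the last sum in the display is at most
$$\Psi(t)=\sum_{h\ge2}(\phi(h)-\ell^2)\frac{t^h}{h!}.$$
The coefficients with $h\ge3$ are positive, so $\Psi(t)/t^2$ is increasing. Direct summation gives $\Psi(\ell)=1-2\ell^2>0$, and hence $\Psi(t)\le\Psi(\ell)$. Thus $\rho\le(1-\ell)/(1+\ell)$, which is the stated bound for $\kappa^2$.

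To see that the constants are sharp, take the complete table with all parameters equal to $\theta$, where $(1+\theta)^J=1+s$. Let $\boldsymbol q$ be uniform on the cells with one feature. Then (2) holds with $\gamma=J\theta(1+\theta)^{J-1}$, which tends to $(1+s)\log(1+s)$ locally uniformly in $s$. This settles the cases of $\hat\gamma$ and $\tau$.

For $s=1$, the minimizer in (3) is, by symmetry, proportional to the number of features in a cell. Hence $\kappa^2$ is the squared coefficient of variation of this number. Its first two moments tend to $2\ell$ and $2\ell(1+\ell)$, so $\kappa^2\to(1-\ell)/(2\ell)$. ∎
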